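\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\DeclareMathOperator{\aff}{aff}
\newcommand{\0}{\mathbf{0}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathbb L}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{CO}[theorem]{Corollary}
\newtheorem{LE}[theorem]{Lemma}
\newtheorem{EG}[theorem]{Example}
\newtheorem{DE}[theorem]{Definition}
\newcounter{claimnb}[theorem]
\newtheorem{claim}[claimnb]{Claim}
\newenvironment{cproof}
{\begin{proof}[Proof of Claim.]}
{\renewcommand{\qedsymbol}{$\Diamond$}\end{proof}}

\title{The complexity of dyadic convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector is \emph{dyadic} if each of its entries has a finite binary expansion. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el proved that linear programs over the dyadic vectors can be solved in polynomial time, and proposed extending their method to convex programs. We show that polynomial solvability does not extend, unless $\mathrm{P}=\mathrm{NP}$. It is coNP-hard to decide whether the minimizer of a strongly convex quartic polynomial is dyadic. It is also coNP-hard to decide whether an intersection of ellipsoids, and hence the feasible region of a semidefinite program, contains a dyadic point. This holds even when the real solution is a single rational point that can be approximated in polynomial time.

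We also prove two positive results. If a convex program in $n$ variables is given by exact oracles, and has an optimal solution in $[-R,R]^n$ with at most $k$ bits after the binary point, then given $k$ and $R$ we find a dyadic optimal solution in oracle time polynomial in $n$, $k$ and $\log R$. Dyadic convex quadratic programs with a fixed number of convex quadratic constraints, and any number of linear constraints, can be solved in polynomial time.
\end{abstract}

\section{Introduction}

The \emph{dyadic} numbers are the rationals whose denominator is a power of two. They are the numbers that binary floating-point arithmetic can store without error, given enough precision. To ask whether an optimization problem has a dyadic optimal solution is therefore to ask whether a floating-point solver could ever return an exact answer. A \emph{dyadic convex program} is a problem of the form
$$
\inf\left\{f(x): x\in K,\ x \text{ dyadic}\right\},
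$$
where $K\subseteq\R^n$ is a convex set, $f$ is a convex function, and a vector is dyadic if all of its entries are. Such a program has one of four outcomes: (o1) it is infeasible, (o2) it is unbounded, (o3) it has an optimal solution, or (o4) its infimum is finite and not attained.

The linear case was settled by Abdi, Cornu\'ejols, Guenin and Tun\c{c}el~\cite{ACGT}. They showed that a nonempty convex set with a rational affine hull contains a dyadic point exactly when its affine hull does. For a polyhedron, this reduces feasibility to linear programming and a Hermite normal form computation. They obtained a polynomial algorithm, short certificates for all four outcomes, and a polynomial bound on the precision that a solution needs. Since the first step works for convex sets, they suggested in~\cite[Section~6]{ACGT} that the method be applied to classes of convex programs for which the relevant affine hulls can be computed.

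How far can this go? Is a dyadic convex program always about as easy as its real relaxation? Does it help if the relaxation is known to have a unique solution, and that solution is rational? Which nonlinear programs remain tractable? The main result of this paper is that the first two questions have negative answers, unless $\mathrm{P}=\mathrm{NP}$. Requiring a dyadic solution makes convex programming coNP-hard, and this happens already for the unconstrained minimization of one strongly convex polynomial of degree four. No smaller degree will do, because a convex polynomial on $\R^n$ of degree at most three is quadratic.

The prime $2$ plays no special role. Following~\cite{ACGT}, a rational number is \emph{$p$-adic}, for a prime $p$, if its denominator is a power of $p$. It is \emph{$[b]$-adic}, for an integer $b\geq 2$, if its denominator has no prime factor larger than $b$. A vector $x$ is \emph{$1/p^k$-integral} if $p^kx$ is integral. Throughout the paper $p$ is a fixed prime, \emph{size} means binary encoding length, and $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces. The paper is organized as follows.

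In Section~\ref{sec:towers}, we develop the geometric tool. We introduce a class of triangular systems of quadratic equations, which we call \emph{towers}. From a tower we construct, in polynomial time, ellipsoids that meet only at its solution, and a strongly convex quartic that is minimized there. No variables are added. This matters, because any extra variable would have to be dyadic as well.

In Section~\ref{sec:hardness}, we prove the main result, Theorem~\ref{thm:main}. Given a Boolean formula, we build a tower whose solution is $p$-adic if the formula is unsatisfiable, and has a large prime in a denominator otherwise. Hardness follows for the $p$-adic numbers, and for the $[b]$-adic numbers with $b$ fixed. It also follows that dyadic feasibility has no short certificates of any kind, unless $\mathrm{NP}=\mathrm{coNP}$.

The encoding of truth assignments by roots of unity is due to Plaisted~\cite{Plaisted}, who used it to prove that several divisibility problems for polynomials and integers are hard. The idea of simulating an arithmetic circuit by a semidefinite program is due to Tarasov and Vyalyi~\cite{TV}. In their simulation the gate values form an optimal solution, which may be doubly exponentially large, and dual variables are added to obtain a feasibility problem. Our solutions lie in $[-1,1]^n$, and our construction also yields a single convex polynomial. For comparison, Slot, Steurer and Wiedmer~\cite{SSW} showed that a convex polynomial can be minimized approximately over a polyhedron in polynomial time.

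In Section~\ref{sec:oracle}, we show that hardness can only come from solutions of very high precision. Suppose that $K$ and $f$ are given by exact oracles. In oracle time polynomial in $n$, $k$ and $\log R$, we find a dyadic point of $K$ that is at least as good as every $1/2^k$-integral point of $K\cap[-R,R]^n$, provided that there is such a point. Our point uses about $k+n/2$ bits after the binary point. We do not assume that $K$ has an interior, or that its affine hull is known or rational. The algorithm is an adaptation of Lenstra's method~\cite{Lenstra}, in the form given in~\cite{GLS}, in which the extra bits remove the need to branch. A relaxation in the same spirit appears in approximate integer programming~\cite{Dadush}. For rational points of convex semialgebraic sets, an algorithm with running time exponential in the dimension was given by Safey El Din and Zhi~\cite{SZ}.

In Section~\ref{sec:fixed}, we consider convex quadratic programs with a fixed number of convex quadratic constraints and any number of linear constraints. We prove that polynomial precision suffices, and deduce a polynomial algorithm that determines the outcome. The affine hull computations needed for one quadratic constraint can be found in the work of Del Pia~\cite{DelPia}. Our bound rests on the known principle that few quadratic constraints lead to algebraic numbers of polynomial degree~\cite{Barvinok,GP,PK}.

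Section~\ref{sec:conclusion} lists some questions that we leave open.

\section{Towers and convexity}\label{sec:towers}

Equations such as $x_{j+1}=x_j^2$ describe long computations concisely, but they are not convex. Nor is any linear combination of them strictly convex, since the last variable is never squared. We therefore work with systems in which each new group of variables satisfies one more equation, which contains the sum of their squares. In this section we show that this is enough to make the whole system convex.

\subsection{Towers}

Split $x\in\R^n$ into consecutive blocks $x^1,\ldots,x^t$, and write $x^{<j}:=(x^1,\ldots,x^{j-1})$. For each $j$, consider a vector of polynomials $r^j$ and a polynomial $s_j$, with rational coefficients, of the form
\begin{equation}\label{eq:tower}
r^j(x)=(I+K_j)\,x^j-Q_j,\qquad\qquad s_j(x)=\|x^j\|^2+a_j^\top x^j+b_j.
\end{equation}
Here $K_j,Q_j,a_j,b_j$ depend only on $x^{<j}$, and the matrix $K_j$ is skew-symmetric. The entries of $K_j$ and $a_j$ have degree at most one, and those of $Q_j$ and $b_j$ have degree at most two. Let $r:=(r^1,\ldots,r^t)$, which is a quadratic map from $\R^n$ to $\R^n$.

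Since $\|(I+K_j)v\|^2=\|v\|^2+\|K_jv\|^2$, all singular values of $I+K_j$ are at least $1$. Hence the system $r(x)=\0$ has exactly one solution $x^\star$. It is rational, and is given block by block by
$$
x^j=\Psi_j(x^{<j}):=(I+K_j)^{-1}Q_j.
$$

\begin{DE}
The polynomials \eqref{eq:tower} form a \emph{tower} if $x^\star\in[-1,1]^n$ and $s_j(x^\star)=0$ for all $j$. We call $x^\star$ the \emph{root} of the tower, and $s_j$ the \emph{norm relation} of block $j$.
\end{DE}

Let $J(x)$ be the Jacobian matrix of $r$, and let $B$ be the symmetric bilinear map for which $r(x+\delta)=r(x)+J(x)\delta+B(\delta,\delta)$. The root may have exponential size, but the next lemma shows that it is easy to approximate.

\begin{LE}\label{le:bounds}
The following statements hold for every tower.
\begin{enumerate}[\;\;(a)]
\item In polynomial time we can compute an integer $\Lambda\geq 1$ that bounds from above $\|J(x)\|$, $\|J(x)^{-1}\|$, $\|\nabla s_j(x)\|$ and $\|\nabla^2 s_j\|$, for all $x\in[-1,1]^n$ and all $j$, and that satisfies $\|B(v,v')\|\leq\Lambda\|v\|\|v'\|$ for all $v,v'$.
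\item In time polynomial in $k$ and the size of the tower, we can compute a rational point of $[-1,1]^n$ at distance at most $2^{-k}$ from $x^\star$.
\end{enumerate}
\end{LE}
\begin{proof}
{\bf (a)} All the bounds, except the one on $\|J(x)^{-1}\|$, follow by adding absolute values of coefficients. The matrix $J(x)$ is block lower triangular with diagonal blocks $I+K_j$, so $|\det J(x)|\geq 1$. The product of its singular values is thus at least $1$, which gives $\|J(x)^{-1}\|\leq\|J(x)\|^{n-1}$.

{\bf (b)} The derivative of $\Psi_j$ in a direction $v$ is $(I+K_j)^{-1}\bigl(\partial_vQ_j-(\partial_vK_j)\Psi_j\bigr)$, and $\|\Psi_j\|\leq\|Q_j\|$. Hence, after increasing $\Lambda$, we may assume that each $\Psi_j$ is $\Lambda$-Lipschitz on the cube. For $j=1,\ldots,t$, project $\Psi_j(\tilde x^{<j})$ onto the cube, and round the result within the cube, with error at most $\eta$, to obtain $\tilde x^j$. Let $\epsilon_j$ be the distance between the first $j$ blocks of $\tilde x$ and those of $x^\star$. Then $\epsilon_j\leq(1+\Lambda)\epsilon_{j-1}+\eta$, so $\epsilon_t\leq t(1+\Lambda)^t\eta$. Therefore it suffices to round to polynomially many bits.
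\end{proof}

\subsection{From towers to convex programs}

A twice differentiable function is \emph{strongly convex} if, for some $\mu>0$, its Hessian is at least $\mu I$ at every point of $\R^n$. An \emph{ellipsoid} is a set $\{x:q(x)\leq 0\}$ with nonempty interior, where $q$ is a strongly convex quadratic polynomial.

\begin{theorem}\label{thm:convexify}
Given a tower with root $x^\star\in\Q^n$, we can compute in polynomial time the following polynomials in $n$ variables, with integer coefficients:
\begin{enumerate}[\;\;(a)]
\item quadratic polynomials $q_1,\ldots,q_{2n}$ that vanish at $x^\star$, and define ellipsoids whose only common point is $x^\star$,
\item a strongly convex quartic polynomial $f$ with $f(x^\star)=0$ and $f(x)>0$ for all $x\neq x^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Lambda$ from Lemma~\ref{le:bounds}(a), and write $\delta:=x-x^\star$ and $J:=J(x^\star)$. Then
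\begin{equation}\label{eq:r}
r(x)=J\delta+B(\delta,\delta).
\end{equation}
Define
$$
\Gamma:=\Lambda+\Lambda^3,\qquad \omega_j:=4(1+6\Gamma^2)^{t-j},\qquad s:=\sum_{j=1}^t\omega_js_j,\qquad W:=1+\Gamma\sum_{j=1}^t\omega_j.
$$
For $c\in\R^n$, let $h_c:=s-c^\top r$. Each $h_c$ is a polynomial of degree at most two that vanishes at $x^\star$. Its gradient at $x^\star$ is zero if and only if $c$ equals $c^\star:=J^{-\top}\nabla s(x^\star)$.

\begin{claim}
$h_{c^\star}(x)=\delta^\top H^\star\delta$ for a symmetric matrix $H^\star$ with $2I\preceq H^\star\preceq(W-1)I$.
\end{claim}
\begin{cproof}
Let $c_j:=J^{-\top}\nabla s_j(x^\star)$, so that $\|c_j\|\leq\Lambda^2$ and $c^\star=\sum_j\omega_jc_j$. The polynomial $s_j-c_j^\top r$ and its gradient vanish at $x^\star$. It is therefore of the form $\delta^\top H_j\delta$ with $H_j$ symmetric, and $\|H_j\|\leq\Lambda+\Lambda^2\cdot\Lambda=\Gamma$. Thus $H^\star=\sum_j\omega_jH_j$, and the upper bound follows.

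The matrix $J^{-\top}$ is block upper triangular, and $\nabla s_j(x^\star)$ is zero after block $j$. Hence $c_j$ is zero after block $j$. The polynomials $r^1,\ldots,r^j$ involve only the first $j$ blocks, and none of them contains a monomial of degree two in $x^j$. Consequently, $\delta^\top H_j\delta$ depends only on $\delta^1,\ldots,\delta^j$, and the $j$th diagonal block of $H_j$ is the identity. It follows that
$$
\delta^\top H_j\delta\ \geq\ \|\delta^j\|^2-2\Gamma\|\delta^j\|\|\delta^{<j}\|-\Gamma\|\delta^{<j}\|^2\ \geq\ \tfrac12\|\delta^j\|^2-3\Gamma^2\|\delta^{<j}\|^2.
$$
Multiply this inequality by $\omega_j$ and sum over $j$. Since $\omega_j=4+6\Gamma^2\sum_{i>j}\omega_i$, the coefficient of each $\|\delta^j\|^2$ on the right is $2$.
\end{cproof}

The vector $c^\star$ may be too long to write down, so we use nearby vectors. Let
$$
\gamma:=\frac{1}{9\Lambda^4W}\qquad\text{and}\qquad\eta:=\frac{\gamma}{2\Lambda}.
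$$

\begin{claim}
If $\|c-c^\star\|\leq2\eta$, then $h_c(x)=\delta^\top H\delta+g^\top\delta$, where $I\preceq H\preceq WI$ and $\|g\|\leq\gamma$.
\end{claim}
\begin{cproof}
By \eqref{eq:r}, $h_c=h_{c^\star}-(c-c^\star)^\top\bigl(J\delta+B(\delta,\delta)\bigr)$. Hence $\|g\|$ and $\|H-H^\star\|$ are both at most $2\eta\Lambda=\gamma\leq 1$. Now apply Claim~1.
\end{cproof}

\begin{claim}
In polynomial time we can compute $\bar c\in\Q^n$ with $\|\bar c-c^\star\|_1<\eta$.
\end{claim}
\begin{cproof}
The maps $J(\cdot)$ and $\nabla s$ are affine, with coefficients of polynomial size. Moreover,
$$
J(x)^{-1}-J(x')^{-1}=J(x)^{-1}\bigl(J(x')-J(x)\bigr)J(x')^{-1}.
$$
Together with Lemma~\ref{le:bounds}(a), this gives a computable Lipschitz constant, of polynomial size, for the map $x\mapsto J(x)^{-\top}\nabla s(x)$ on $[-1,1]^n$. Evaluate this map at an approximation of $x^\star$ given by Lemma~\ref{le:bounds}(b).
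\end{cproof}

We now construct polynomials with rational coefficients. They can be made integral by clearing denominators.

{\bf (a)} Let $q_1,\ldots,q_{2n}$ be the polynomials $h_c$ for $c=\bar c\pm\eta e_i$, $i=1,\ldots,n$. They are strongly convex by Claim~2. Each of them vanishes at $x^\star$, and has a nonzero gradient there because $c\neq c^\star$. So each defines an ellipsoid that contains $x^\star$. By Claim~3, $c^\star$ is a convex combination of the vectors $\bar c\pm\eta e_i$. Hence $h_{c^\star}$ is a convex combination of $q_1,\ldots,q_{2n}$. A common point $x$ of the ellipsoids thus satisfies $h_{c^\star}(x)\leq 0$, and Claim~1 forces $x=x^\star$.

{\bf (b)} Let $h:=h_{\bar c}$, let $H,g$ be as in Claim~2, and define
$$
f:=\|r\|^2+10\Lambda^6h^2.
$$
This is a nonnegative quartic whose only zero is $x^\star$. Fix a point $x$ and a unit vector $v$. We have $2h(x)\geq2\|\delta\|^2-2\gamma\|\delta\|\geq\|\delta\|^2-\gamma^2$, and so
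\begin{equation}\label{eq:hess1}
\tfrac12\,\partial_v^2(h^2)=(\partial_vh)^2+2h\cdot v^\top Hv\ \geq\ \|\delta\|^2-\gamma^2W.
\end{equation}
Next, use \eqref{eq:r} and the inequality $\|a+b\|^2\geq\frac12\|a\|^2-\|b\|^2$ to get
\begin{align}
\tfrac12\,\partial_v^2\|r\|^2&=\|Jv+2B(\delta,v)\|^2+2\,r(x)^\top B(v,v)\notag\\
&\geq\frac1{2\Lambda^2}-4\Lambda^2\|\delta\|^2-2\Lambda^2\bigl(\|\delta\|+\|\delta\|^2\bigr)\notag\\
&\geq\frac1{4\Lambda^2}-10\Lambda^6\|\delta\|^2.\label{eq:hess2}
\end{align}
The last step holds because $2\Lambda^2\|\delta\|\leq\frac1{4\Lambda^2}+4\Lambda^6\|\delta\|^2$. When we add $10\Lambda^6$ times \eqref{eq:hess1} to \eqref{eq:hess2}, the terms in $\|\delta\|^2$ cancel, and we obtain
$$
\tfrac12\,\partial_v^2f\ \geq\ \frac1{4\Lambda^2}-10\Lambda^6\gamma^2W\ =\ \frac1{4\Lambda^2}-\frac{10}{81\Lambda^2W}\ \geq\ \frac1{8\Lambda^2}.
$$
As $x$ and $v$ were arbitrary, $f$ is strongly convex.
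\end{proof}

\section{Hardness of dyadic convex programming}\label{sec:hardness}

Let $\varphi$ be a formula in conjunctive normal form, with variables $z_1,\ldots,z_v$ and clauses $C_1,\ldots,C_M$, where each clause has one, two or three literals. We first define a rational number whose denominator shows whether $\varphi$ is satisfiable. We then compute this number by a tower, in such a way that all intermediate values are $p$-adic.

\subsection{Satisfiability and denominators}\label{sec:plaisted}

We use a version of Plaisted's encoding~\cite{Plaisted}. Let $\pi_1<\cdots<\pi_v$ be the first $v$ odd primes, and let $N:=\pi_1\cdots\pi_v$. Then $\pi_v$ and $\log N$ are polynomially bounded in $v$. Let
$$
F_i(X):=\sum_{j=0}^{\pi_i-1}X^{jN/\pi_i}.
$$
Assign the polynomial $\pi_i-F_i$ to the literal $z_i$, and the polynomial $F_i$ to the literal $\neg z_i$. Let $G_j$ be the sum of the polynomials assigned to the literals of $C_j$, and let $G:=G_1\cdots G_M$. Each $G_j$ has degree less than $N$ and at most $3\pi_v$ monomials. The absolute values of its coefficients add up to at most $6\pi_v$.

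Take a divisor $d$ of $N$, and consider the truth assignment in which $z_i$ is true if and only if $\pi_i\mid d$. Every assignment arises from exactly one divisor. Let $\zeta$ be a primitive $d$th root of unity. If $\pi_i\mid d$, then $\zeta^{N/\pi_i}$ is a primitive $\pi_i$th root of unity, so $F_i(\zeta)=0$. Otherwise $\zeta^{N/\pi_i}=1$, so $F_i(\zeta)=\pi_i$. Thus the polynomial of a literal on $z_i$ takes the value $\pi_i$ at $\zeta$ if the literal is true, and $0$ if it is false. In particular,
\begin{equation}\label{eq:clause}
G_j(\zeta)\in\{0,1,\ldots,3\pi_v\},\quad\text{and $G_j(\zeta)\neq0$ if and only if $C_j$ is satisfied.}
\end{equation}
Choose an integer $\sigma$ with $2^\sigma\geq3\pi_v$, and define
$$
P:=p^{2^\sigma},\qquad\xi:=-\frac1P,\qquad\theta:=\frac{G(\xi)}{1-\xi^N}.
$$

\begin{LE}\label{le:theta}
If $\varphi$ is unsatisfiable, then $\theta$ is $p$-adic. If $\varphi$ is satisfiable, then the denominator of $\theta$ is divisible by a prime $\ell\neq p$ with $\ell>2^\sigma$.
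\end{LE}
\begin{proof}
Suppose $\varphi$ is unsatisfiable. By \eqref{eq:clause}, $G$ vanishes at every $N$th root of unity. Hence $G(X)/(1-X^N)$ is a polynomial with integer coefficients, and its value at $\xi$ is $p$-adic.

Suppose now that the divisor $d$ corresponds to a satisfying assignment. Let $\zeta$ be a primitive $d$th root of unity, and let $\Phi_d$ be the $d$th cyclotomic polynomial. By \eqref{eq:clause}, $g:=G(\zeta)$ is a positive integer with no prime factor larger than $3\pi_v$. As $\Phi_d$ is the minimal polynomial of $\zeta$, it divides $G-g$ in $\Z[X]$.

Since $N$ is odd, the integer $\Phi_d(-P)$ divides $P^N+1$. The number $P^N$ is a square, so $P^N+1$ is not a multiple of $4$. The roots of $\Phi_d$ lie on the unit circle, so $|\Phi_d(-P)|\geq P-1\geq3$. Therefore $\Phi_d(-P)$ has an odd prime factor $\ell$. We have $(p^N)^{2^\sigma}=P^N\equiv-1\pmod\ell$. Thus $\ell\neq p$, and $p^N$ has multiplicative order $2^{\sigma+1}$ modulo $\ell$. In particular $\ell>2^\sigma\geq3\pi_v$, so $\ell$ does not divide $g$.

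Because $\ell\neq p$, we may reduce $p$-adic numbers modulo $\ell$. The identity $X^{\deg\Phi_d}\,\Phi_d(1/X)=\pm\Phi_d(X)$ shows that $\Phi_d(\xi)\equiv0$. It follows that $G(\xi)\equiv g\not\equiv0$, whereas $1-\xi^N\equiv0$. So $\ell$ divides the denominator of $\theta$.
\end{proof}

\subsection{Computing with a tower}

We begin by carrying out repeated squaring on the unit sphere of $\R^5$.

\begin{EG}\label{eg:squaring}
By Lagrange's four-square theorem, there is a vector $a\in\Z^4$ with $\|a\|^2=p^2-1$. Let $\Omega(g_1,g_2,g_3,g_4):=(-g_2,g_1,-g_4,g_3)$. Define blocks $w^j=(u_j,g^j)\in\R\times\R^4$, for $j=0,\ldots,e$, by
$$
w^0=\tfrac1p(1,a),\qquad\qquad w^{j+1}=\bigl(u_j^2,\ g^j+u_j\,\Omega g^j\bigr).
$$
With the norm relations $\|w^j\|^2-1$, these equations form a tower. Its root is $p$-adic, and satisfies $u_j=p^{-2^j}$.
\end{EG}
\begin{proof}
The equations have the form \eqref{eq:tower} with $K_j=0$, and the last sentence is clear. It remains to check that $\|w^j\|=1$ at the root. This holds for $j=0$. The vectors $g^j$ and $\Omega g^j$ are orthogonal and have the same norm. So, by induction, $\|w^{j+1}\|^2=u_j^4+(1+u_j^2)(1-u_j^2)=1$.
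\end{proof}

\begin{LE}\label{le:tower}
In time polynomial in $\sigma$ and the size of $\varphi$, we can construct a tower with the following property. The last two entries of its root are $\theta/p^{k_1}$ and $\theta/p^{k_2}$, for some integers $k_1,k_2\geq0$, and all other entries are $p$-adic.
\end{LE}
\begin{proof}
Start with the tower of Example~\ref{eg:squaring} for $e:=\sigma+\lceil\log_2N\rceil$. We shall append blocks to it. Call a number \emph{available} if we have an affine function of the current variables that takes this value at the root. Constants of polynomial size are available, and so are integer linear combinations of available numbers.

\begin{claim}
Let $\lambda\in[-1,1]$ be $p$-adic and available, and let $E$ be an integer with $0\leq E\leq2^e$. Then we can make $\lambda p^{-E}$ available by appending at most $e+1$ blocks, all of whose entries are $p$-adic at the root.
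\end{claim}
\begin{cproof}
Let $\alpha(x)$ be the affine function that represents $\lambda$. Given $j\leq e$, append a block $y\in\R^5$ with the equation $y=\alpha(x)\,w^j$ and the norm relation $\|y\|^2-\alpha(x)^2$. These have the form \eqref{eq:tower}. At the root, $\|w^j\|=1$, so the norm relation vanishes, and $y$ is a $p$-adic vector in $[-1,1]^5$. Its first entry is $\lambda p^{-2^j}$. Repeat this step once for each nonzero binary digit of $E$, each time starting from the number just obtained.
\end{cproof}

Let $k_1$ be the least integer with $p^{k_1}\geq(6\pi_v)^M$, and let
$$
\lambda_j:=p^{-k_1}G_1(\xi)\cdots G_j(\xi)\qquad\text{for } j=0,1,\ldots,M.
$$
These numbers are $p$-adic. They lie in $[-1,1]$ because $|G_j(\xi)|\leq6\pi_v$. The constant $\lambda_0$ is available. Suppose that $\lambda_{j-1}$ is available. For each monomial $X^i$ of $G_j$, we have $\xi^i=(-1)^ip^{-2^\sigma i}$ and $2^\sigma i\leq2^e$. So Claim~1 makes $\lambda_{j-1}\xi^i$ available. An integer combination of these numbers is $\lambda_j$. After at most $3\pi_vM$ applications of the claim, we obtain an affine function $\alpha(x)$ with value $\lambda_M=p^{-k_1}G(\xi)$. The coefficients grow by a factor of at most $6\pi_v$ for each clause, so they have polynomial size.

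One more application of the claim, with $\lambda=1$, gives an affine function $\beta(x)$ with value $u:=p^{-2^{\sigma-1}N}$. As $N$ is odd, $1+u^2=1-\xi^N$. Append a last block $(y_1,y_2)$ with the equations
$$
\begin{pmatrix}1&\beta(x)\\-\beta(x)&1\end{pmatrix}\begin{pmatrix}y_1\\y_2\end{pmatrix}=\begin{pmatrix}\alpha(x)\\0\end{pmatrix}
$$
and the norm relation $y_1^2+y_2^2-\alpha(x)y_1$. These have the form \eqref{eq:tower}. At the root,
$$
y_1=\frac{\lambda_M}{1+u^2}=\frac{\theta}{p^{k_1}}\qquad\text{and}\qquad y_2=uy_1.
$$
Both numbers lie in $[-1,1]$, and $y_1^2+y_2^2=(1+u^2)y_1^2=\lambda_My_1$. Thus we have a tower with the required property.
\end{proof}

\subsection{The main theorem and its consequences}

\begin{theorem}\label{thm:main}
Fix a prime $p$. There is a polynomial time algorithm that takes a formula $\varphi$ in conjunctive normal form, with at most three literals per clause, and an integer $b\geq2$ in binary. It returns quadratic polynomials $q_1,\ldots,q_{2n}$ and a strongly convex quartic polynomial $f$, all in $n$ variables and with integer coefficients, such that the following statements hold for some $x^\star\in\Q^n\cap[-1,1]^n$:
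\begin{enumerate}[\;\;(a)]
\item the sets $\{x:q_i(x)\leq0\}$ are ellipsoids, their intersection is $\{x^\star\}$, and $q_i(x^\star)=0$ for all $i$,
\item $x^\star$ is the unique minimizer of $f$ over $\R^n$, and $f(x^\star)=0$,
\item if $\varphi$ is unsatisfiable, then $x^\star$ is $p$-adic,
\item if $\varphi$ is satisfiable, then $x^\star$ is not $[b]$-adic.
\end{enumerate}
Moreover, $x^\star$ can be approximated to within $2^{-k}$ in time polynomial in $k$ and the size of the input.
\end{theorem}
\begin{proof}
Let $\sigma$ be the least integer with $2^\sigma\geq\max\{b,3\pi_v\}$. Apply Theorem~\ref{thm:convexify} to the tower of Lemma~\ref{le:tower}, and let $x^\star$ be its root. This gives (a) and (b). Lemma~\ref{le:theta} gives (c) and (d), and Lemma~\ref{le:bounds}(b) gives the last statement.
\end{proof}

The next result applies in particular when $\cL$ is the set of dyadic, $p$-adic or $[b]$-adic numbers.

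\begin{CO}\label{co:hard}
Fix a set $\cL\subseteq\R$ that contains the $p$-adic numbers for some prime $p$, and whose rational members are all $[b]$-adic for some integer $b$. Then each of the following problems, with integral data, is coNP-hard under polynomial time many-one reductions.
\begin{enumerate}[\;\;(a)]
\item Given ellipsoids in $\R^n$, do they have a common point in $\cL^n$?
\item Given symmetric matrices $A_0,\ldots,A_n$, is there an $x\in\cL^n$ with $A_0+\sum_ix_iA_i\succeq0$?
\item Given a quartic $f$ that is promised to be strongly convex, is $\inf\{f(x):x\in\cL^n\}$ attained?
\item Given a linear function, and convex quadratic inequalities that can all be satisfied strictly at one point, is the infimum of the function over the solutions in $\cL^n$ attained?
\end{enumerate}
In each case, hardness holds even if the set of real solutions, or of real optimal solutions, is promised to be a single rational point.
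\end{CO}
\begin{proof}
Apply Theorem~\ref{thm:main}. Then $x^\star\in\cL^n$ if and only if $\varphi$ is unsatisfiable. This proves (a).

For (b), write $2q_i(x)=x^\top Qx+a^\top x+a_0$, where $Q$ is integral, symmetric and positive definite. By taking a Schur complement, we see that $q_i(x)\leq0$ is equivalent to
$$
\begin{pmatrix}Q&Qx\\x^\top Q&-a^\top x-a_0\end{pmatrix}\succeq0.
$$
Place these $2n$ matrices along a diagonal.

For (c), note that $\cL^n$ is dense in $\R^n$. So the infimum is $0$, and it is attained if and only if $x^\star\in\cL^n$.

For (d), minimize a new variable $y$ subject to $q_i(x)\leq y$ for all $i$. The inequalities are strict when $y$ is large. The feasible region is therefore a convex set with nonempty interior, and its points in $\cL^{n+1}$ are dense in it. The only real optimal solution is $(x^\star,0)$, and we conclude as in (c).
\end{proof}

Thus each of the three conclusions of~\cite{ACGT} mentioned in the introduction fails for convex programs. There is no polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$. Feasibility has no certificates that can be checked in polynomial time, in any encoding, unless $\mathrm{NP}=\mathrm{coNP}$. Finally, the precision has no polynomial bound, with no complexity assumption. Indeed, Theorem~\ref{thm:convexify} turns Example~\ref{eg:squaring} into programs of size polynomial in $e$ whose only solution is $p$-adic and has the entry $p^{-2^e}$.

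\section{An algorithm for solutions of bounded precision}\label{sec:oracle}

In this section we show that a dyadic solution can be found efficiently whenever a short one exists. We do not ask for a solution of the least possible precision, since that task contains integer programming.

Let $K\subseteq\R^n$ be a convex set, and let $f:\R^n\to\R$ be a convex function. We assume that they are given by the following \emph{exact oracles}. On input $y\in\Q^n$, we are told whether $y\in K$. If $y\notin K$, we receive a rational vector $g$ with $g^\top x<g^\top y$ for all $x\in K$. If $y\in K$, we receive the value $f(y)$, which is assumed to be rational, and a rational subgradient $g$ of $f$ at $y$. Such oracles can be implemented in polynomial time for semidefinite programs, and for programs defined by convex polynomials of fixed degree, with rational data. An algorithm runs in \emph{oracle time} polynomial in some parameters if its running time is polynomial in these parameters and in the largest size of an answer.

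\begin{theorem}\label{thm:oracle}
Let $K$ and $f$ be given by exact oracles, let $k\geq0$ and $R\geq1$ be integers, and let $X$ be the set of $1/p^k$-integral points of $K\cap[-R,R]^n$. Let
$$
\nu:=\left\lceil\log_p\bigl((n+1)2^{n/2}\bigr)\right\rceil.
$$
There is an algorithm that, given $k$ and $R$, runs in oracle time polynomial in $n$, $k$ and $\log R$, and returns either a $1/p^{k+\nu}$-integral point $y\in K$ or nothing. If $X\neq\emptyset$, then it returns a point, and $f(y)\leq f(x)$ for all $x\in X$. All of its queries are $1/p^{k+\nu}$-integral, and have size polynomial in $n$, $k$ and $\log R$.
\end{theorem}

In particular, if $X$ contains an optimal solution, then $y$ is an optimal solution. We need four standard polynomial time subroutines.

\medskip\noindent{\bf Algorithm A} (Hermite normal form~\cite{KB}).
Given equations for a rational affine space $A\subseteq\R^n$ of dimension $d$, it decides whether $A\cap\Z^n=\emptyset$. If not, it returns $x^0\in\Z^n$ and $U\in\Z^{n\times d}$, of rank $d$, with $A\cap\Z^n=\{x^0+Uz:z\in\Z^d\}$.

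\medskip\noindent{\bf Algorithm B} (basis reduction and rounding~\cite{LLL,Babai}).
Given a rational inner product on $\R^d$, with norm $|\cdot|$, it returns a basis $b_1,\ldots,b_d$ of $\Z^d$ whose Gram--Schmidt vectors satisfy $|b_i^*|^2\leq2|b_{i+1}^*|^2$. Given also $c\in\Q^d$, it returns $z\in\Z^d$ with $|z-c|^2\leq\frac14\sum_i|b_i^*|^2$.

\medskip\noindent{\bf Algorithm C} (shallow cuts~\cite[Section~3.3]{GLS}).
It starts from the ball of radius $\rho\geq1$ about the origin of $\R^d$, and performs up to $T$ steps. In a step, it has a rational ellipsoid $E=\{z:(z-c)^\top D^{-1}(z-c)\leq1\}$ and receives a rational vector $a\neq\0$. It replaces $E$ by an ellipsoid that contains
$$
\Bigl\{z\in E:\ a^\top(z-c)\leq\tfrac1{d+1}\sqrt{a^\top Da}\Bigr\},
$$
and whose volume is at most $e^{-1/\mathrm{poly}(d)}$ times that of $E$. All the ellipsoids have size polynomial in $d$, $T$ and $\log\rho$. (For $d=1$, it simply shortens an interval.)

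\medskip\noindent{\bf Algorithm D} (Frank and Tardos~\cite{FT}).
Given $w\in\Q^d$ and a positive integer $S$, it returns $\tilde w\in\Z^d$ with $\|\tilde w\|_\infty\leq2^{4d^3}S^{d(d+2)}$, such that $\tilde w^\top z$ and $w^\top z$ have the same sign for every $z\in\Z^d$ with $\|z\|_1\leq S-1$.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
After scaling the variables and $R$ by $p^k$, we may assume that $k=0$. The algorithm queries a sequence of $1/p^\nu$-integral points. Among those that lie in $K$, if any, it returns one of least value.

The algorithm works in phases. Each phase starts with a nonempty rational affine space $A$, of dimension $d$ say. Initially $A=\R^n$.

\medskip\noindent{\em {\bf Step 1}: Describe the integer points of $A$.}
Run Algorithm~A. If $A\cap\Z^n=\emptyset$, stop. If $d=0$, query the only point of $A$ and stop. Otherwise, compute an integer $\rho$ of polynomial size such that $\|z\|\leq\rho$ whenever $x^0+Uz\in[-R,R]^n$. This is possible because $U$ has the left inverse $(U^\top U)^{-1}U^\top$. Start Algorithm~C from the ball of radius $\rho$.

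\medskip\noindent{\em {\bf Step 2}: Cut until the ellipsoid is thin.}
Let $c$ and $D$ describe the current ellipsoid $E$. Run Algorithm~B for the norm $|z|:=\sqrt{z^\top D^{-1}z}$. If $|b_d^*|>2$, go to Step~3. Otherwise, we have
\begin{equation}\label{eq:gs}
|b_i^*|^2\leq4\cdot2^{d-i}\qquad\text{for } i=1,\ldots,d.
\end{equation}
Round $p^\nu c$ with Algorithm~B, and divide the result by $p^\nu$. This gives a $1/p^\nu$-integral point $\bar z$ with
$$
|\bar z-c|\leq p^{-\nu}2^{d/2}\leq\frac1{d+1}.
$$
Query $y:=x^0+U\bar z$, let $g$ be the vector in the answer, and let $a:=U^\top g$. If $a=\0$, stop. Otherwise, pass $a$ to Algorithm~C and repeat Step~2.

\medskip\noindent{\em {\bf Step 3}: Reduce the dimension.}
Let $\psi(z)$ be the last coordinate of $z$ in the basis $b_1,\ldots,b_d$, and let $\kappa$ be an integer nearest to $\psi(c)$. The points $x^0+Uz$ with $\psi(z)=\kappa$ form a hyperplane of $A$. Choose a set $I$ of $d$ coordinates such that $x\mapsto x_I$ is a bijection from $A$ to $\R^I$. Write the hyperplane as $\{x\in A:w^\top x_I+w_0=0\}$, where $w\neq\0$. Apply Algorithm~D to $(w,w_0)$ with $S:=nR+2$, and let $(\tilde w,\tilde w_0)$ be the output. The signs of the entries are preserved, so $\tilde w\neq\0$. Start a new phase with
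$$
A':=\{x\in A:\tilde w^\top x_I+\tilde w_0=0\},
$$
which has dimension $d-1$.

\begin{claim}
The algorithm runs in oracle polynomial time, and its queries have polynomial size.
\end{claim}
\begin{cproof}
There are at most $n+1$ phases. In every phase, $A$ is described by outputs of Algorithm~D, whose size is bounded by one fixed polynomial in $n$ and $\log R$. So the sizes of $x^0$, $U$ and $\rho$ are bounded by a fixed polynomial too. Whenever a cut is made, \eqref{eq:gs} gives
$$
(\det D)^{-1/2}=\prod_{i=1}^d|b_i^*|\leq2^{d^2}.
$$
The quantity $(\det D)^{1/2}$ is proportional to the volume of $E$, and equals $\rho^d$ at the start of the phase. Hence the number of cuts in a phase is at most some $T$ that is polynomial in $d$ and $\log\rho$. The ellipsoids, and therefore the queries, have polynomial size.
\end{cproof}

It remains to prove correctness. Suppose that $X\neq\emptyset$, and let $x^\circ$ minimize $f$ over $X$. Suppose for a contradiction that no query $y$ satisfies both $y\in K$ and $f(y)\leq f(x^\circ)$. Then for every query $y$, the vector $g$ in the answer satisfies
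\begin{equation}\label{eq:cut}
g^\top(x^\circ-y)<0.
\end{equation}
This is immediate if $y\notin K$. If $y\in K$, it holds because $g^\top(x^\circ-y)\leq f(x^\circ)-f(y)$.

\begin{claim}
If a phase starts with $x^\circ\in A$ and $d\geq1$, then it reaches Step~3, and $x^\circ\in A'$.
\end{claim}
\begin{cproof}
Write $x^\circ=x^0+Uz^\circ$ with $z^\circ\in\Z^d$. Then $z^\circ$ lies in the initial ball. In Step~2, \eqref{eq:cut} reads $a^\top(z^\circ-\bar z)<0$. So $a\neq\0$, and by the Cauchy--Schwarz inequality,
$$
a^\top(z^\circ-c)<a^\top(\bar z-c)\leq|\bar z-c|\sqrt{a^\top Da}\leq\tfrac1{d+1}\sqrt{a^\top Da}.
$$
Thus $z^\circ$ stays in $E$, and Step~3 is reached. There we have $|\psi(z^\circ)-\psi(c)|\cdot|b_d^*|\leq|z^\circ-c|\leq1$ and $|b_d^*|>2$. Since $\psi(z^\circ)$ is an integer, it equals $\kappa$. Hence $w^\top x_I^\circ+w_0=0$. The integer vector $(x_I^\circ,1)$ has $1$-norm at most $S-1$, so $\tilde w^\top x_I^\circ+\tilde w_0=0$.
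\end{cproof}

By Claim~2, the algorithm reaches a phase with $A=\{x^\circ\}$. It then queries $x^\circ$, which is a contradiction.
\end{proof}

By running the algorithm with $f=0$ and $R=2^k$, for $k=1,2,\ldots$, we obtain the following.

\begin{CO}\label{co:output}
Consider a linear matrix inequality, or a system of convex polynomial inequalities of fixed degree, with rational data. If it has a $p$-adic solution, then one can be found in time polynomial in the size of the input and the smallest size of a $p$-adic solution.\qed
\end{CO}

\section{A fixed number of quadratic constraints}\label{sec:fixed}

The number of ellipsoids in Theorem~\ref{thm:main} grows with the input. We now show that this is necessary, unless $\mathrm{P}=\mathrm{NP}$. Fix an integer $m\geq0$, and consider the program
\begin{equation}\label{eq:qp}
\inf\left\{q_0(x):x\in K,\ x\text{ is $p$-adic}\right\},\qquad K:=\{x\in\R^n:q_i(x)\leq0\ \text{ for } i=1,\ldots,t\}.
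\end{equation}
Here $q_0,\ldots,q_t$ are convex polynomials of degree at most two with integer coefficients, and at most $m$ of $q_1,\ldots,q_t$ have degree two. The \emph{real relaxation} is obtained by dropping the condition that $x$ is $p$-adic. In this section, the degree of a polynomial bound may depend on $m$.

\subsection{Bounding the precision}

We use quantifier elimination in the following form~\cite[Chapter~14]{BPR}. Take a first-order formula over $\R$, with a fixed number of variables and a fixed number of integer polynomials. It is equivalent to a formula without quantifiers, in integer polynomials whose degrees and coefficient sizes are bounded by a polynomial in those of the given formula.

\begin{LE}\label{le:value}
If the real relaxation of \eqref{eq:qp} has an optimal solution, then its optimal value $\tau$ is a root of a nonzero integer polynomial whose degree and size are polynomially bounded in the size of the input.
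\end{LE}
\begin{proof}
Let $\bar x$ be an optimal solution. Turn the linear constraints that are tight at $\bar x$ into equations, and drop the other linear constraints. Then $\bar x$ remains locally optimal, so by convexity it remains optimal. Use the equations to eliminate variables. We may therefore assume that the only constraints are $q_1,\ldots,q_{m'}$, for some $m'\leq m$, and that the data are rational and have polynomial size. If no variable is left, we are done.

For $\epsilon>0$, let $\tau(\epsilon)$ be the minimum of $q_0(x)+\epsilon\|x\|^2$ over the feasible region. Then $\tau\leq\tau(\epsilon)\leq\tau+\epsilon\|\bar x\|^2$. For $\mu\in\R^{m'}_{\geq0}$, define
$$
\phi(\mu,\epsilon):=\min_{x}\Bigl(q_0(x)+\epsilon\|x\|^2+\sum_{i=1}^{m'}\mu_iq_i(x)\Bigr).
$$

\begin{claim}
$\tau(\epsilon)=\sup_{\mu\geq\0}\phi(\mu,\epsilon)$.
\end{claim}
\begin{cproof}
Weak duality gives $\phi(\mu,\epsilon)\leq\tau(\epsilon)$. Take $\gamma<\tau(\epsilon)$. The set $\{x:q_0(x)+\epsilon\|x\|^2\leq\gamma\}$ is compact and contains no feasible point. So, for some $\eta>0$, none of its points satisfies all of the relaxed constraints $q_i(x)\leq\eta$. Hence the minimum of $q_0(x)+\epsilon\|x\|^2$ subject to the relaxed constraints is at least $\gamma$. These constraints hold strictly at $\bar x$. Lagrangian duality under Slater's condition then gives $\mu\geq\0$ with $\phi(\mu,\epsilon)-\eta\sum_i\mu_i\geq\gamma$.
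\end{cproof}

The function minimized in the definition of $\phi$ has the form $x^\top Qx+2a^\top x+a_0$, where $Q\succ0$, and $Q,a,a_0$ are affine in $(\mu,\epsilon)$. Its minimum is
$$
a_0-a^\top Q^{-1}a=\det\begin{pmatrix}Q&a\\a^\top&a_0\end{pmatrix}\Big/\det Q.
$$
Thus $\phi(\mu,\epsilon)\leq\gamma$ can be written as one polynomial inequality in $(\mu,\epsilon,\gamma)$, of degree at most $n+1$ and with coefficients of polynomial size. By Claim~1, the formula
$$
\exists\,\epsilon>0\ \ \forall\,\mu\geq\0:\quad\phi(\mu,\epsilon)\leq\gamma
$$
is true for $\gamma>\tau$ and false for $\gamma<\tau$. It has at most $m+2$ variables. Eliminate the quantifiers. Since the truth value changes at $\tau$, one of the resulting nonzero polynomials in $\gamma$ vanishes at $\tau$.
\end{proof}

Cauchy's bound on roots, and the rational root theorem, give the following consequences of Lemma~\ref{le:value}. The number $\log(1+|\tau|)$ is polynomially bounded. If $\tau$ is rational, then it has polynomial size. If $\gamma\neq\tau$ is rational, then $\log(1/|\tau-\gamma|)$ is bounded above by a polynomial in the sizes of the input and of $\gamma$. For the last statement, shift the variable by $\gamma$ and bound the smallest nonzero root.

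The next lemma follows the density argument of~\cite[Section~2]{ACGT}, with Lemma~\ref{le:value} in the place of Cramer's rule.

\begin{LE}\label{le:precision}
If the set $K$ in \eqref{eq:qp} contains a $p$-adic point, then it contains one of polynomial size. Moreover, in this case the $p$-adic points of $K$ are dense in $K$.
\end{LE}
\begin{proof}
Write $q_i(x)=\frac12x^\top Q_ix+a_i^\top x+a_{i0}$, where $Q_i\succeq0$ is integral and symmetric. Let $I^=$ be the set of indices $i\geq1$ such that $q_i$ vanishes on $K$, and hence on $\aff(K)$. By averaging, there is a point $\bar x\in K$ at which all other constraints are strict. Let $C$ be the matrix whose rows are the rows of $Q_i$ and the vectors $a_i^\top$, for $i\in I^=$.

\begin{claim}
$\aff(K)=\{x:Cx=C\bar x\}$, and $C\bar x$ is a rational vector of polynomial size.
\end{claim}
\begin{cproof}
Take $x\in K$, and let $\delta:=x-\bar x$. For $i\in I^=$, the polynomial $q_i$ vanishes on the segment from $\bar x$ to $x$. So $\delta^\top Q_i\delta=0$ and $(Q_i\bar x+a_i)^\top\delta=0$. As $Q_i\succeq0$, we get $Q_i\delta=\0$, and then $a_i^\top\delta=0$. Conversely, if $C\delta=\0$, then $\bar x+\epsilon\delta\in K$ for all small $\epsilon$. This proves the equality.

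Each entry of $C\bar x$ is the value of a linear function that is constant on $K$. It is rational because $K$ contains a $p$-adic point. It is also the minimum of that function over $K$, so it has polynomial size by Lemma~\ref{le:value}.
\end{cproof}

\begin{claim}
There are positive rationals $\rho$ and $\eta$ of polynomial size, and a point $\hat x\in K\cap[-\rho,\rho]^n$, such that $K$ contains every point of $\aff(K)$ at distance at most $\eta$ from $\hat x$.
\end{claim}
\begin{cproof}
Apply Lemma~\ref{le:value} to the minimum of $\|x\|^2$ over $K$. This gives an integer $\rho$ of polynomial size and a point $x'\in K$ with $\|x'\|\leq\rho-1$. Now consider
$$
\max\bigl\{y:\ x\in[-\rho,\rho]^n,\ \ 0\leq y\leq1,\ \ q_i(x)\leq0\ \ (i\in I^=),\ \ q_i(x)+y\leq0\ \ (i\notin I^=)\bigr\},
$$
and let $(\hat x,\hat y)$ be an optimal solution. By moving from $x'$ slightly towards $\bar x$, we see that $\hat y>0$. By Lemma~\ref{le:value}, $\log(1/\hat y)$ is polynomially bounded. On $[-\rho-1,\rho+1]^n$, the polynomials $q_i$ have a common Lipschitz constant of polynomial size. The constraints in $I^=$ hold throughout $\aff(K)$, so the claim follows.
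\end{cproof}

The system $Cx=C\bar x$ has polynomial size and has a $p$-adic solution. Using the Hermite normal form, as in~\cite[Section~3]{ACGT}, we obtain a $p$-adic solution $z$ and an integral basis $d^1,\ldots,d^l$ of the kernel of $C$, all of polynomial size. Write $\hat x=z+\sum_j\alpha_jd^j$. The point
$$
z+\sum_{j=1}^l\frac{\lfloor p^k\alpha_j\rfloor}{p^k}\,d^j
$$
is $p$-adic, lies in $\aff(K)$, and is at distance at most $p^{-k}\sum_j\|d^j\|$ from $\hat x$. For some polynomially bounded $k$, this distance is at most $\min\{\eta,1\}$. The point then lies in $K$ and has polynomial size.

The same rounding, with $k$ large, approximates any point of the relative interior of $K$ by $p$-adic points of $K$. As the relative interior is dense in $K$, the second statement follows.
\end{proof}

\subsection{The algorithm}

\begin{theorem}\label{thm:fixed}
Fix a prime $p$ and an integer $m\geq0$. There is a polynomial time algorithm that determines which of the outcomes (o1)--(o4) holds for \eqref{eq:qp}. In case (o3), it returns an optimal solution. In case (o4), given a rational $\epsilon>0$, it returns a feasible solution whose value is within $\epsilon$ of the infimum.
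\end{theorem}
\begin{proof}
By Lemma~\ref{le:precision}, there are polynomially bounded values of $k$ and $\log R$ such that, if \eqref{eq:qp} is feasible, then $K\cap[-R,R]^n$ contains a $1/p^k$-integral point. So Theorem~\ref{thm:oracle} finds a feasible solution, or shows that we have outcome (o1).

Assume that \eqref{eq:qp} is feasible. By density, its infimum $\tau$ equals that of the real relaxation. For a rational number $\gamma$, let \emph{test $\gamma$} be the feasibility algorithm above, applied after adding the constraint $q_0(x)\leq\gamma$. There are now at most $m+1$ nonlinear constraints, so the test takes polynomial time. It succeeds if $\gamma>\tau$, and fails if $\gamma<\tau$.

A convex quadratic function that is bounded below on a nonempty set defined by convex quadratic inequalities attains its minimum on that set; see~\cite{LZ}. Thus Lemma~\ref{le:value} applies whenever $\tau$ is finite. We can therefore compute a polynomially bounded integer $L$, and a rational $\eta>0$ of polynomial size, such that the following statements hold if $\tau$ is finite:
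\begin{enumerate}[\;\;(i)]
\item $|\tau|<2^L$,
\item if $\tau$ is $p$-adic, then $\tau\in p^{-L}\Z$,
\item every $\gamma\in p^{-L}\Z$ other than $\tau$ satisfies $|\gamma-\tau|>\eta$.
\end{enumerate}
For (iii), note that only numbers $\gamma$ within distance $1$ of $\tau$ matter, and these have polynomial size.

By (i), we have outcome (o2) if and only if test $-2^L$ succeeds. Suppose that it fails. By bisection, find an interval of length at most $\min\{\eta,\epsilon\}$ such that the test fails at its left end and succeeds at its right end. This interval contains $\tau$, so the successful test gives a feasible solution of value at most $\tau+\epsilon$.

An optimal solution of \eqref{eq:qp} has a $p$-adic value. Hence, if the interval contains no element of $p^{-L}\Z$, we have outcome (o4) by (ii). Otherwise, that element equals $\tau$ by (iii). Then test $\tau$ either returns an optimal solution, or shows that we have outcome (o4).
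\end{proof}

\section{Concluding remarks and future research}\label{sec:conclusion}

We have located the boundary of tractability for dyadic convex programming in two directions. For a single convex polynomial on $\R^n$, the problem is polynomial up to degree three and coNP-hard at degree four. For convex quadratic constraints, it is polynomial when their number is fixed and coNP-hard in general. By Corollary~\ref{co:output}, a feasible instance can be difficult only if all of its dyadic solutions are long.

We have proved hardness and not completeness. In the instances of Theorem~\ref{thm:main}, a satisfying assignment is a short certificate of dyadic infeasibility. We do not know whether such certificates exist for every intersection of ellipsoids that consists of one rational point.

The point $x^\star$ in our reduction is always rational. The reduction therefore says nothing about deciding whether a semidefinite program has a rational solution. It also does not cover sets $\cL$ that forbid only finitely many primes in denominators, such as the rationals with odd denominator. The complexity of these two problems deserves study.

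The exponent in the running time of Theorem~\ref{thm:fixed} depends on $m$. Can the precision be bounded by a function of $m$ times a fixed polynomial in the size of the input? By Theorem~\ref{thm:oracle}, a computable bound of this kind would make dyadic feasibility fixed-parameter tractable in $m$.

Finally, a main motivation for~\cite{ACGT} was Seymour's conjecture on dyadic packings in ideal clutters; see~\cite{AGT} for recent work. That conjecture concerns linear programs, and the present paper makes no progress on it.

\end{document}
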